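# A SQUARE LAW FOR THE SEQUENTIAL COMPOUND DECISION PROBLEM WITH BOUNDED LOSS AND BOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary.

In a compound decision problem (Robbins [18]) one component problem is faced $N$ times, with an arbitrary unknown parameter value each time. The regret of a procedure is its average risk minus the Bayes risk at the empirical distribution of the parameters. In the fixed sample size version all observations are seen before any decision is made. In the sequential version (Samuel [21]) the $k$th decision uses only the first $k$ observations.

For finitely many linearly independent distributions and finitely many decisions, Van Ryzin [23] obtained sequential regret $O(N^{-1/2})$. He drew attention to the agreement with the fixed sample size order in [12] and [22]. His constants depend on the number of distributions and on an unbiased estimate of the empirical distribution. This leaves open whether the agreement is a general principle and, if it is not, how much can be lost by deciding sequentially.

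We show that, up to logarithmic factors, the worst possible loss is a squaring of the sample size. The parameter space is arbitrary. The loss takes values in $[0,1]$ and is continuous on a compact decision space. The densities are bounded by $K$ with respect to a probability measure.

**Upper bound.** If regret $r$ is attainable in the fixed sample size problem with $n$ observations, then regret $O(r\log(e/r))$ is attainable sequentially once $N\ge n^2\log K$ (Theorem 4.1). The implied constant is absolute. It is enough that regret $r$ be attainable in the empirical Bayes problem, so this is a quantitative converse to the passage from compound to empirical Bayes results in Theorem 6.1 of [23].

**Lower bound.** For all powers of two $n\ge2$ and $\kappa\ge1$ there is a problem with a finite loss matrix and $K=2^{\kappa+2}$ whose fixed sample size regret is $O((n/N)^{1/2}\log^{3/2}(n\kappa N))$. Every sequential procedure for it has maximum regret at least $1/20$ when $N\le n^2\kappa$ (Theorems 5.1 and 5.1.1).

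**Rates.** Suppose the densities are bounded and the fixed sample size and sequential minimax regrets are $N^{-\alpha+o(1)}$ and $N^{-\beta+o(1)}$, with $0<\alpha\le\frac12$. The pairs that occur are exactly those with
$$\alpha/2\le\beta\le\alpha$$
(Theorem 5.2). In particular, the fixed sample size rate $N^{-1/2}$ guarantees the sequential rate $N^{-1/4}$ and no better, apart from logarithms.

Two further results locate the source of the loss. With bounded densities, sequential regret is within a logarithmic factor, plus $1/N$, of the regret in an empirical Bayes problem with *signed* priors and comparable sample size (Theorem 4.2). Without a bound on the densities, the sequential regret can be at least of order $(\log N)^{-4}$ although the fixed sample size regret is $O((\log N/N)^{1/2})$ (Theorem 5.3). In Theorems 5.2 and 5.3, Hannan's game [11], in which past parameters are revealed, has regret $O(N^{-1/2})$.

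Among later work, Gilliland [8] treats sequential compound estimation in particular families, and Weissman and Merhav [24] and Lugosi, Mannor and Stoltz [16] treat prediction from noisy observations on finite alphabets. Polyanskiy and Wu [17] study empirical Bayes and compound regret for normal and Poisson means. The general bounds of Lattimore and Szepesvári [13] and Foster et al. [7] involve the size of the comparison class. Littlestone [15] separates on-line from batch learning, but there the game itself is hard. Bounded densities remove that separation when the variable determining the loss is observed [10], and pure private learning implies on-line learning with polynomial overhead [9]. We know of no earlier determination of the worst-case relation between the two compound problems. Borrowed techniques are credited where they are used.

## 2. Preliminaries.

### 2.1. The problem.

Let $\Omega$ be any set and $(\mathfrak X,\mathfrak F,\mu)$ a probability space. For each $\theta\in\Omega$ let $f_\theta$ be a probability density with respect to $\mu$. The decision space $\mathfrak D$ is compact metric, and $L(\theta,\cdot)$ is continuous with values in $[0,1]$. Given $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$, the observations $X_k$ are independent with densities $f_{\theta_k}$. Put $\mathbf X_k=(X_1,\dots,X_k)$.

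The following condition is assumed only where stated.

(A) $\quad f_\theta\le K$ a.e. $\mu$, for every $\theta\in\Omega$.

This is (2.2) of [23] with $\mu$ normalized to have mass one. With $m$ states it can always be met with $K=m$.

### 2.2. Notation.

A *prior* is a finitely supported distribution on $\Omega$. The empirical distribution of $\theta_1,\dots,\theta_N$ is $p_N$. A *simple rule* $t$ is a Markov kernel from $\mathfrak X$ to $\mathfrak D$, and $\rho_\theta(t)$ is its risk. For a finitely supported signed measure $\xi$ put
$$f_\xi=\sum_\theta\xi_\theta f_\theta,\qquad \rho(\xi,t)=\sum_\theta\xi_\theta\rho_\theta(t),\qquad \phi(\xi)=\inf_t\rho(\xi,t).$$
The Bayes envelope $\phi$ is concave and superadditive. For a prior $p$ let $\Delta(p,t)=\rho(p,t)-\phi(p)\in[0,1]$. Square brackets around a statement denote its indicator. Logarithms are natural unless marked.

For densities let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$, and write $H(p,q)$ for $H(f_p,f_q)$. We use the following standard facts. The function $H^2$ is jointly convex, subadditive over products, and at most the Kullback–Leibler divergence KL. Total variation distance is at most $H$ and at most $(\mathrm{KL}/2)^{1/2}$. Mutual information $I$ obeys the chain rule and the data processing inequality. Also, $I(U;V)$ is at most the mean divergence of the conditional law of $V$ from any fixed law.

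Define
$$\Gamma_n=\sup I(p;Y_1,\dots,Y_n),$$
where $p$ is a random prior taking finitely many values and the $Y_i$ are conditionally independent with density $f_p$. Then
$$\Gamma_n\le n\log K\ \text{ under (A)},\qquad \Gamma_n\le(m-1)\log(n+1)\ \text{ if }|\Omega|=m.\tag{2.1}$$
The first bound follows by comparison with $\mu^n$. For the second, the sample depends on $p$ only through the counts of its $n$ latent states, which take at most $(n+1)^{m-1}$ values.

### 2.3. Decision procedures.

Procedures may be randomized. Let $R_N(\boldsymbol\theta,\mathbf t)$ be the average risk of $\mathbf t$ over the first $N$ problems. We denote
$$\inf_{\mathbf t}\sup_{\boldsymbol\theta}\{R_N(\boldsymbol\theta,\mathbf t)-\phi(p_N)\}$$
by $\mathrm{Fix}_N$, $\mathrm{Seq}_N$ or $\mathrm{Game}_N$ according as the $k$th decision may depend on $\mathbf X_N$, on $\mathbf X_k$, or on $(\mathbf X_k,\theta_1,\dots,\theta_{k-1})$.

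An *empirical Bayes procedure* assigns a simple rule $t_y$ to each $y\in\mathfrak X^n$, measurably in $(y,x)$. Put
$$\mathrm{EB}_n=\inf\sup_p E_p\,\Delta(p,t_Y),$$
where under $E_p$ the vector $Y$ is a sample of size $n$ from $f_p$. As is well known (compare [17] and [23]),
$$\mathrm{EB}_N\le\mathrm{Fix}_N\le\mathrm{Seq}_N.\tag{2.2}$$
For the first inequality, insert the current observation at a uniformly random place among $N-1$ past ones, apply a fixed sample size procedure, and use $E\phi(p_N)\le\phi(p)$.

**LEMMA 2.1.** *Fix one of these classes of procedures. Let $\{F_i\}$ be a family of functions on it, each a constant plus a finite linear combination of component risks at fixed parameter values. Then*
$$\min_{\mathbf t}\sup_iF_i(\mathbf t)=\sup_\Pi\min_{\mathbf t}\sum_i\Pi(i)F_i(\mathbf t),$$
*where $\Pi$ ranges over finitely supported distributions.*

PROOF. The kernels from $\mathfrak X^k$ to $\mathfrak D$, modulo null sets, form a compact convex set in the weak topology given by integration against $L_1(\mu^k)\otimes C(\mathfrak D)$ (Le Cam [14]). Products of such sets are compact, and each $F_i$ is affine and continuous. The minimax theorem [5] applies. ∎

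## 3. Simple rules obtained from an empirical Bayes procedure.

Throughout this section let $0<r\le1$, and fix a procedure with $E_p\Delta(p,t_Y)\le r$ for all priors $p$. Put
$$\lambda=2+\log(1/r).$$
For a prior $q$, let $\bar t_q$ be the simple rule that draws an artificial sample $Y$ of size $n$ from $f_q$ and then uses $t_Y$. Thus $\Delta(p,\bar t_q)=E_q\Delta(p,t_Y)$.

We shall show that this excess risk grows at most quadratically in $H(p,q)$. The first step is a two-point argument of the kind used by Donoho and Liu [3]. Write $q_s=(1-s)q+sp$.

**LEMMA 3.1.** *If $nH^2(p,q)\le\frac14$, then $\phi(q_s)\le(1-s)\phi(q)+s\phi(p)+2r$ for $0\le s\le1$.*

PROOF. The two laws of $Y$ are within total variation distance $\frac12$, so the minimum of their densities has mass at least $\frac12$. Average $t_y$ against this minimum, normalized. The resulting rule $t$ has $\Delta(p,t)\le2r$ and $\Delta(q,t)\le2r$. Now use $\phi(q_s)\le\rho(q_s,t)$. ∎

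**LEMMA 3.2.** *If $nH^2(p,q)\le\frac14$, then $\Delta(p,\bar t_q)\le10r\lambda$.*

PROOF. Take $s=1/\lambda\le\frac12$ and $w=f_q/f_{q_s}$, and write $H=H(p,q)$. Since $w\le(1-s)^{-1}$ and $(1-s)^{-\lambda}\le4$, Taylor's formula gives
$$w^\lambda\le1+\lambda(w-1)+2\lambda^2(w-1)^2.$$
Since $f_{q_s}\ge s(f_p+f_q)$,
$$\int(w-1)^2f_{q_s}\,d\mu=s^2\int\frac{(f_p-f_q)^2}{f_{q_s}}\,d\mu\le2sH^2.$$
Hence $\int w^\lambda f_{q_s}d\mu\le1+4\lambda H^2$. The likelihood ratio $\Lambda=\prod_iw(Y_i)$ therefore satisfies $(E_{q_s}\Lambda^\lambda)^{1/\lambda}\le\exp(4nH^2)\le e$. Hölder's inequality and $0\le\Delta\le1$ yield
$$\Delta(q_s,\bar t_q)=E_{q_s}\{\Lambda\,\Delta(q_s,t_Y)\}\le e\,r^{1-1/\lambda}\le e^2r.$$
By Lemma 3.1,
$$s\Delta(p,\bar t_q)\le(1-s)\Delta(q,\bar t_q)+s\Delta(p,\bar t_q)\le\Delta(q_s,\bar t_q)+2r\le10r.\qquad∎$$

**LEMMA 3.3.** *There is an absolute constant $C_0$ such that, for all priors $p$ and $q$,*
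$$\Delta(p,\bar t_q)\le C_0r\lambda\{1+nH^2(p,q)\}.$$

PROOF. By Lemma 3.2 we may assume $z=nH^2(p,q)>\frac14$. Let $M=\lceil2\pi\sqrt z\,\rceil$, so that $M^2\le69z$. We prove $\Delta(p,\bar t_q)\le15r\lambda M^2$. This is trivial if $rM^2>1$, so assume $rM^2\le1$. Then $1+\log M\le\lambda/2$.

For $0<v<\pi/2$, the Schwarz inequality gives
$$\sin v\cos v\,(\sqrt{f_p}+\sqrt{f_q})\le(f_q\cos^2v+f_p\sin^2v)^{1/2}.$$
Consequently the derivative in $v$ of the right-hand side is at most $|\sqrt{f_p}-\sqrt{f_q}|$ in absolute value. With $s_i=\sin^2(i\pi/2M)$, $0\le i\le M$, it follows that
$$nH^2(q_{s_i},q_{s_j})\le z\pi^2/M^2\le\tfrac14\qquad\text{if }|i-j|\le2.\tag{3.1}$$
The spacings satisfy
$$d_i=s_i-s_{i-1}=\sin\frac\pi{2M}\,\sin\frac{(2i-1)\pi}{2M}\ge M^{-2}\min(i,M+1-i),$$
so $\sum_i1/d_i\le2M^2(1+\log M)\le\lambda M^2$.

Let $F(s)=\Delta(q_s,\bar t_q)$, and let $m_i=\{F(s_i)-F(s_{i-1})\}/d_i$. By (3.1) and Lemma 3.2, $m_1\le10r\lambda M^2$. By (3.1) and Lemma 3.1 applied on $[s_{i-1},s_{i+1}]$,
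$$\frac{d_id_{i+1}}{d_i+d_{i+1}}(m_{i+1}-m_i)\le2r.$$
Thus $m_{i+1}-m_i\le2r(1/d_i+1/d_{i+1})$, and every $m_i$ is at most $14r\lambda M^2$. Finally,
$$F(1)\le F(0)+\max_im_i\le r+14r\lambda M^2.\qquad∎$$

## 4. Main theorems.

**THEOREM 4.1.** *Let $0<r\le1$ and suppose $\mathrm{EB}_n\le r$, as is the case if $\mathrm{Fix}_n\le r$. There is a sequential procedure $\mathbf t$ such that, for all $N$ and $\boldsymbol\theta$,*
$$R_N(\boldsymbol\theta,\mathbf t)-\phi(p_N)\le Cr\Big(2+\log\frac1r\Big)\Big(1+\frac{n\Gamma_n}N\Big),\tag{4.1}$$
*where $C$ is an absolute constant. Under (A), $n\Gamma_n$ may be replaced by $n^2\log K$.*

The proof charges regret to the information gained about a compressed target. This method is due to Russo and Van Roy [19], [20]; see [13] for its use with the minimax theorem and [6], [7] for its Hellinger form. Here the target is an artificial sample, and Lemma 3.3 bounds the regret at each stage.

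PROOF. Fix an empirical Bayes procedure as in Section 3. Let a horizon $\nu$ and parameters $\theta_1,\dots,\theta_\nu$ have any finitely supported joint distribution. By Lemma 2.1 it suffices to find a sequential procedure, depending on this distribution, with
$$E\big(\nu\{R_\nu(\boldsymbol\theta,\mathbf t)-\phi(p_\nu)\}\big)\le(C_0+1)r\lambda\,E\nu+C_0r\lambda\,n\Gamma_n.\tag{4.2}$$

Given $(\nu,\boldsymbol\theta)$, let $V$ be a sample of size $n$ from $f_{p_\nu}$, independent of the observations. For $k>\nu$ let $X_k$ be a special symbol. Let $q_k$ be the conditional law of $\theta_k$ given $\mathbf X_{k-1}$ and the event $k\le\nu$. Let $q_k'$ be its conditional law when $V$ is also given.

Use the rule $\bar t_{q_k}$ at stage $k$. Conditioning shows that the expected total loss is
$$\sum_kE\big([k\le\nu]\,\rho(q_k',\bar t_{q_k})\big).$$
On the other hand,
$$E\{\nu\phi(p_\nu)\}+rE\nu\ \ge\ \sum_kE\big([k\le\nu]\,\rho_{\theta_k}(t_V)\big)=\sum_kE\big([k\le\nu]\,\rho(q_k',t_V)\big)\ \ge\ \sum_kE\big([k\le\nu]\,\phi(q_k')\big).$$
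By Lemma 3.3 the left-hand side of (4.2) is therefore at most
$$rE\nu+C_0r\lambda\Big\{E\nu+n\sum_kE\big([k\le\nu]\,H^2(q_k',q_k)\big)\Big\}.$$

Given $\mathbf X_{k-1}$ and $k\le\nu$, the density of $X_k$ is $f_{q_k}$. When $V$ is also given it is $f_{q_k'}$. The indicator $[k\le\nu]$ is a function of $X_k$, so
$$E\big([k\le\nu]\,H^2(q_k',q_k)\big)\le I(V;X_k\mid\mathbf X_{k-1},[k\le\nu])\le I(V;X_k\mid\mathbf X_{k-1}).$$
These terms sum to $I(V;X_1,X_2,\dots)\le I(V;p_\nu)\le\Gamma_n$, which proves (4.2). The last assertion is (2.1). ∎

**COROLLARY 4.1.** *Assume (A) and $0<\alpha\le1$. If $\mathrm{EB}_N$ or $\mathrm{Fix}_N$ is $O(N^{-\alpha})$, then one sequential procedure, not depending on $N$, has regret at most $O(N^{-\alpha/2}\log N)$ uniformly in $\boldsymbol\theta$.*

PROOF. Divide time into blocks of lengths $2^i$, $i\ge0$. In block $i$ start afresh the procedure of Theorem 4.1 with $n=\lceil2^{i/2}\rceil$ and $r$ of order $n^{-\alpha}$. Its total regret on any initial part of the block is at most $O((i+1)2^{i(1-\alpha/2)})$. By superadditivity of $\phi$, the overall total regret is at most the sum of the block regrets. ∎

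The estimates in [23] can have negative components, and the envelope is there extended to signed measures for that reason. We next show that the ability to handle signed priors is enough to prevent the squaring, whatever the number of states and without unbiasedness.

Assume (A). If $\xi$ is a difference of two priors, then $1+f_\xi/K$ is a probability density. With $Y$ a sample of size $n$ from it, define
$$\mathrm{EB}_n^\pm=\inf\sup_\xi\{E\rho(\xi,t_Y)-\phi(\xi)\}.$$
In the setting of [23], an unbiased kernel $h\in L_2(\mu)$ gives the unbiased estimate $K\{n^{-1}\sum_ih(Y_i)-\int h\,d\mu\}$ of $\xi$. Hence $\mathrm{EB}_n^\pm=O(n^{-1/2})$ there.

**THEOREM 4.2.** *If (A) holds and $N\ge32n$, then*
$$\mathrm{Seq}_N\le\lceil3\log_2N\rceil\,\mathrm{EB}_n^\pm+N^{-1}.$$

PROOF. Give $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$ a finitely supported distribution. Let $q_k$ be the law of $\theta_k$ given $\mathbf X_{k-1}$, and put $\bar q=N^{-1}\sum_kq_k$ and $Z_0=p_N-\bar q$. Then $EZ_0=0$. The least Bayes regret is
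$$N^{-1}\sum_kE\phi(q_k)-E\phi(p_N)\le E\{\phi(\bar q)-\phi(p_N)\}\le-E\phi(Z_0).$$
By Lemma 2.1 it suffices to bound the last expression.

Put $V_0=(\boldsymbol\theta,\mathbf X_N)$ and construct a Markov chain $V_0,V_1,\dots$ as follows. Let $Z_i=E(Z_0\mid V_i)$, and let $V_{i+1}$ be a sample of size $n$ from $1+f_{Z_i}/K$. Then $Z_{i+1}=E(Z_i\mid V_{i+1})$. For every procedure $t_y$,
$$E\phi(Z_{i+1})\le E\rho(Z_{i+1},t_{V_{i+1}})=E\rho(Z_i,t_{V_{i+1}}).$$
Therefore
$$E\phi(Z_{i+1})\le E\phi(Z_i)+\mathrm{EB}_n^\pm.\tag{4.3}$$

We claim that $I_i=I(V_0;V_i)$ is at least halved at each step. Since KL is at most the chi-square divergence,
$$I_{i+1}\le I(V_i;V_{i+1})\le nK^{-2}E\int f_{Z_i}^2\,d\mu.\tag{4.4}$$
In particular $I_1\le n$.

Fix $i\ge1$. Let $u_k$ be the density of $X_k$ given $(\mathbf X_{k-1},V_i)$, and $u_k'$ its density when $\boldsymbol\theta$ is also given. The chain rule gives
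$$\sum_kEH^2(u_k,f_{q_k})\le I(V_i;\mathbf X_N)\le I_i,\qquad \sum_kEH^2(u_k',f_{\theta_k})\le I(V_i;\mathbf X_N\mid\boldsymbol\theta)\le I_i.$$
Moreover $E(u_k\mid V_i)=E(u_k'\mid V_i)$. Convexity and the triangle inequality now yield
$$EH^2\big(E(p_N\mid V_i),\,E(\bar q\mid V_i)\big)\le4I_i/N.$$
For densities bounded by $K$ we have $\int(f-g)^2d\mu\le4KH^2(f,g)$. Hence (4.4) gives $I_{i+1}\le16nI_i/(KN)\le I_i/2$, as claimed.

Take $j=\lceil3\log_2N\rceil$, so that $2I_j\le N^{-2}$. For each simple rule $t$, the variable $\rho(Z_0,t)$ has mean zero and lies in $[-1,1]$. Thus $|\rho(Z_j,t)|$ is at most twice the total variation distance between the law of $V_0$ given $V_j$ and its marginal law, simultaneously for all $t$. It follows that $-E\phi(Z_j)\le(2I_j)^{1/2}\le1/N$. Summing (4.3) over $0\le i<j$ finishes the proof. ∎

## 5. Problems in which the sample size must be squared.

In the following problem Nature holds a binary word and a pointer into it. The observations carry much information about the letters behind the pointer and little about those ahead. A good decision requires the first letter ahead. Nature can therefore defeat a sequential procedure by advancing the pointer slowly. The delicate point is to make the fixed sample size problem easy for *every* parameter sequence.

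The dyadic decomposition used below is familiar from [4]. The random sign reports and the prefix search are adapted from work on locally private heavy hitters [2].

Let $n$, $\kappa$ and $T=2^\ell$ be powers of two with $\ell\ge1$ and $1\le T/\kappa\le n$. For a word $u$, let $|u|$ be its length and $u^j$ its prefix of length $j$. We define a finite problem $\mathcal P(n,T,\kappa)$.

*States and decisions.* A state is $\theta=(b,j,\sigma)$, with $b\in\{0,1\}^T$, $0\le j<T$ and $\sigma=\pm1$. A decision is either a word $u$ with $1\le|u|\le T$ or one of two guesses $+$ and $-$.

*Loss.* A dyadic interval is a set $[a2^i,(a+1)2^i)\subset[0,T)$ with $a,i$ nonnegative integers. A *label* is a pair $([c,c'),y)$ consisting of a dyadic interval and a word of length $c'$.

- The state $(b,j,\sigma)$ carries the labels $([c,c'),b^{c'})$ for the $\ell+1$ dyadic intervals containing $j$.
- The word $u$ carries the labels $([c,c'),u^{c'})$ for the maximal dyadic subintervals of $[0,|u|)$. These intervals partition $[0,|u|)$ and have distinct lengths.

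Let $g_u(\theta)\in\{0,1\}$ be the number of labels common to $u$ and $\theta$. Put $g_\pm(\theta)=\pm\sigma$ and
$$L(\theta,d)=\tfrac12\{1-g_d(\theta)\}.$$

*Observations.* A *pattern pinned at $z$* is a random function $\chi$ on a finite set containing $z$, with $\chi(z)=1$ and independent fair signs elsewhere. Its density with respect to the uniform law is at most 2, and $E\chi(z')=[z'=z]$.

The observation has one of four types.

1. With probability $\frac12$ it is blank.
2. With probability $\frac14$ it consists of $\sigma$ and a *past report*. An index $i$ is drawn uniformly from $\{0,\dots,T/\kappa-1\}$ and reported. If $j\ge i\kappa$, the report also contains the possibly empty word $b_{i\kappa+1}\cdots b_{\min(j,\,i\kappa+\kappa-1)}$ and a pattern on $\{0,1\}^{i\kappa}$ pinned at $b^{i\kappa}$. If $j<i\kappa$, it contains a null symbol and a uniform pattern instead.
3. With probability $1/(4n)$ it consists of $\sigma$ and a *label report*. An index $i$ is drawn uniformly from $\{0,\dots,\ell\}$ and reported. So is a pattern on the set of labels, pinned at the label of $\theta$ whose interval has length $2^i$.
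4. With the remaining probability it consists of $\sigma$ alone.

Let $\mu$ give the types and indices these same probabilities and be uniform on the other entries. A past report has $2^\kappa$ possible word entries, counting the null symbol. Hence (A) holds with $K=2^{\kappa+2}$.

After a nonblank observation, guessing $\sigma$ gives loss zero. Writing $p(F)=\sum_\theta p_\theta F(\theta)$, we therefore have
$$\phi(p)=\tfrac14\{1-\max_dp(g_d)\}.\tag{5.1}$$
For $|y|<T$ let $a_y(\theta)=[y\text{ is a prefix of }b^j]$.

**LEMMA 5.1.** *Let $\theta=(b,j,\sigma)$.*

(i) *$g_b(\theta)=1$.*

(ii) *If $u$ is a word with $g_u(\theta)=1$, then $|u|>j$ and $u^{j+1}=b^{j+1}$.*

(iii) *If $y$ is a nonempty proper prefix of $u$, then $g_u\le g_y+a_y$.*

(iv) *Let $B=4n(\ell+1)^2$. Each function $F$ among the $g_d$ and $a_y$ has an unbiased estimate $h_F(X)$ with $|h_F|\le B$ and $E_\theta h_F^2\le B$.*

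PROOF. (i) The word and the state share the label $([0,T),b)$.

(ii) The interval of the common label contains $j$, so its right endpoint is at least $j+1$.

(iii) Suppose $g_u(\theta)=1$. If $|y|\le j$, then $a_y(\theta)=1$ by (ii). Suppose $|y|>j$. The maximal dyadic subinterval of $[0,|y|)$ containing $j$ lies inside the corresponding interval for $u$. Hence $y$ agrees with $b$ up to its right endpoint, and $g_y(\theta)=1$.

(iv) For $g_\pm$ use $\pm2\sigma[X\text{ is not blank}]$.

For $g_u$ use $4n(\ell+1)\chi(z)$ when $X$ has a label report $(i,\chi)$ and $u$ carries a label $z$ with interval length $2^i$. Use zero otherwise. The mean is $g_u(\theta)$, and the second moment is at most $4n(\ell+1)^2$.

For $a_y$ write $y=y'y''$ with $|y'|=i\kappa$ and $|y''|<\kappa$. Use $(4T/\kappa)\chi(y')$ when $X$ has a past report with index $i$ whose word entry is not null and begins with $y''$. Use zero otherwise. The mean is $a_y(\theta)$. The absolute value and the second moment are at most $4T/\kappa\le4n$. ∎

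**THEOREM 5.1.** *In $\mathcal P(n,T,\kappa)$, for every $N$,*
$$\mathrm{Fix}_N\le12(\ell+1)\Big(\frac{n\log(TN)}N\Big)^{1/2},\qquad \mathrm{Game}_N\le\frac{\ell+2}{N^{1/2}}.$$

PROOF. Put $\varepsilon=\{4B\log(TN)/N\}^{1/2}$. The first assertion is $\mathrm{Fix}_N\le3\varepsilon$, so we may assume $\varepsilon\le1$. Let $p=p_N$ and $\hat F=N^{-1}\sum_kh_F(X_k)$.

Let $\hat W$ consist of the words of length less than $T$ all of whose nonempty prefixes $y$ have $\hat a_y\ge2\varepsilon$. It contains the empty word. Let $\hat U$ consist of the two guesses and the one-letter extensions of words in $\hat W$. Choose $\hat d\in\hat U$ to maximize $\hat g_d$. The procedure uses $\hat d$ at every blank observation and guesses $\sigma$ at all others.

For the analysis define the nonrandom set $W=\{y:|y|<T,\ p(a_y)\ge\varepsilon\}$, and form $U$ from $W$ in the same way. At most $1/\varepsilon$ words of each length belong to $W$, so $|U|\le4T/\varepsilon$. Let $G$ be the event that, for all $d\in U$,
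$$|\hat g_d-p(g_d)|\le\varepsilon,\qquad|\hat a_d-p(a_d)|\le\varepsilon,\qquad\Big|\frac2N\sum_k[X_k\text{ blank}]L(\theta_k,d)-p(L(\cdot,d))\Big|\le\varepsilon.$$
The second inequality is required only for words of length less than $T$. By Lemma 5.1(iv) and Bernstein's inequality, each inequality fails with probability at most $2\exp(-N\varepsilon^2/(4B))=2/(TN)$. Since $N\varepsilon^2\ge64\log2$,
$$\Pr(G^c)\le24/(N\varepsilon)\le\varepsilon.$$

On $G$, induction on the length of words gives $\hat W\subset W$, and hence $\hat U\subset U$. Consider a word $u\notin\hat U$, and let $y$ be its shortest prefix outside $\hat W$. Then $y$ is a proper prefix of $u$, it belongs to $\hat U$, and $\hat a_y<2\varepsilon$. Thus $p(a_y)<3\varepsilon$, and Lemma 5.1(iii) gives $p(g_u)\le p(g_y)+3\varepsilon$. Consequently
$$p(g_{\hat d})\ge\max_dp(g_d)-5\varepsilon.$$
By (5.1), the average loss on $G$ is at most $\phi(p)+5\varepsilon/4+\varepsilon/2$. Adding $\Pr(G^c)$ proves the first assertion.

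For the second, use one coordinate for each label and one for the sign. Then $g_d(\theta)=(\psi_d,w_\theta)$ for vectors of squared Euclidean length at most $\ell+2$. When past states are known, apply projected gradient ascent on the convex hull of the $\psi_d$. Its total regret is at most $N^{1/2}$ times the diameter of that set times the largest gradient length [25]. This is at most $2(\ell+2)N^{1/2}$. Use the corresponding mixed decision at blank observations, guess $\sigma$ otherwise, and apply (5.1). ∎

**THEOREM 5.1.1.** *In $\mathcal P(n,T,\kappa)$, $\mathrm{Seq}_N\ge1/20$ for all $N\le nT$, and $\mathrm{Fix}_N\ge1/20$ for all $N\le n$.*

PROOF. Let $b$ be uniform and let the $\sigma_k$ be independent fair signs. Put
$$\theta_k=(b,j_k,\sigma_k),\qquad j_k=\lfloor(k-1)/n\rfloor.$$
By Lemma 5.1(i), $\phi(p_N)=0$.

Let $S$ record the times and contents of all label reports among the $N$ observations. Given $b$, the records at different times are independent. A report occurs with probability $1/(4n)$, and its pattern has density at most 2. Hence $I(b;S)\le N\log2/(4n)$.

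Put $\iota_j=I(b_{j+1};S\mid b^j)$. These numbers sum to $I(b;S)$, and each value of $j$ is used at most $n$ times. Therefore
$$N^{-1}\sum_k\iota_{j_k}\le\tfrac14\log2.\tag{5.2}$$

Let $d_k$ be the decision that a given sequential procedure would make at stage $k$ if $X_k$ were blank. Its Bayes risk at that stage is at least $\frac12EL(\theta_k,d_k)$. Let $\hat b_k$ be letter $j_k+1$ of $d_k$, or 0 if there is no such letter. Since $\sigma_k$ is independent of $(b,d_k)$, a guess has conditional expected loss $\frac12$. By Lemma 5.1(ii), a word with $\hat b_k\ne b_{j_k+1}$ has loss $\frac12$. The stage risk is thus at least
$$\tfrac14\Pr(\hat b_k\ne b_{j_k+1}).$$

Past reports before stage $k$ depend on $b$ only through $b^{j_k}$. So $\hat b_k$ can be generated from $(S,b^{j_k})$ and independent randomness. Pinsker's inequality gives
$$\Pr(\hat b_k\ne b_{j_k+1})\ge\tfrac12-(\iota_{j_k}/2)^{1/2}.$$
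By (5.2) and concavity, the average risk is at least $\frac14\{\frac12-(\frac18\log2)^{1/2}\}>1/20$.

If $N\le n$, every $j_k$ is zero. The same argument then applies when $d_k$ depends on all observations other than $X_k$. ∎

With $T=n\kappa$, these two theorems show that the sample size $n^2\log K$ in Theorem 4.1 is sharp, up to powers of $\log(n\log K)$. We now combine the finite problems to obtain rates.

**THEOREM 5.2.** *Let $0<\alpha\le\frac12$. There is a problem satisfying (A) with*
$$\mathrm{Fix}_N=N^{-\alpha+o(1)}\quad\text{and}\quad\mathrm{Seq}_N=N^{-\beta+o(1)}$$
*if and only if $\alpha/2\le\beta\le\alpha$. For such $\beta$ there is a problem with $K=8$, $\mathrm{Game}_N\le CN^{-1/2}$, and*
$$cN^{-\alpha}\le\mathrm{Fix}_N\le CN^{-\alpha}\log^4N,\qquad cN^{-\beta}\le\mathrm{Seq}_N\le CN^{-\beta}\log^3N$$
*for all $N\ge2$, where $c,C>0$ depend only on $\alpha$ and $\beta$.*

PROOF. Necessity follows from (2.2) and Corollary 4.1, applied with exponents slightly smaller than $\alpha$.

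For sufficiency we first describe a product of problems $\mathcal P_i=\mathcal P(n_i,T_i,\kappa_i)$, $i\ge1$, with $T_i=2^{\ell_i}$ and positive weights $w_i$ satisfying $\sum_i w_i\le1$. A state specifies a state of every $\mathcal P_i$, all with the same $\sigma$. A decision specifies a decision in every $\mathcal P_i$. The loss $\sum_iw_iL_i$ is continuous on the compact product space.

The observation is blank with probability $\frac12$. Otherwise an index $i$ is drawn with probability $\pi_i=1/\{i(i+1)\}$ and reported, together with a nonblank observation from $\mathcal P_i$. If every $\kappa_i=1$, then (A) holds with $K=8$.

Every nonblank observation reveals $\sigma$, so the envelope is the weighted sum of the envelopes (5.1). Multiply the estimates of Lemma 5.1(iv) for $\mathcal P_i$ by $[\text{index }i\text{ is reported}]/\pi_i$. They remain unbiased, with bound
$$B_i=4n_i(\ell_i+1)^2/\pi_i.$$
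The proof of Theorem 5.1, applied to each component, gives
$$\mathrm{Fix}_N\le\sum_iw_i\min\Big\{1,\,6\Big(\frac{B_i\log(T_iN)}N\Big)^{1/2}\Big\},\qquad\mathrm{Game}_N\le N^{-1/2}\sum_iw_i(\ell_i+2).\tag{5.3}$$

For an upper bound on the sequential regret, apply exponential weights to the estimated gains. With $M$ decisions and step $\eta\le1/B_i$, the expected total regret in gain is at most $\eta^{-1}\log M+\eta NB_i$. This is the standard bound following from $e^x\le1+x+x^2$ for $x\le1$; see [1]. Here $M=2^{T_i+1}$. Take $\eta=\{\log M/(NB_i)\}^{1/2}$ when this is at most $1/B_i$, and use the trivial bound otherwise. Then
$$\mathrm{Seq}_N\le\sum_iw_i\min\big\{1,\,2\big(B_i(T_i+1)/N\big)^{1/2}\big\}.\tag{5.4}$$

For lower bounds, fix the word and pointer of every component except the $i$th at known values. Those components then contribute zero to the envelope. The product observation can be simulated from an observation of $\mathcal P_i$. Theorem 5.1.1 gives
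$$\mathrm{Seq}_N\ge w_i/20\ \text{ if }N\le n_iT_i,\qquad\mathrm{Fix}_N\ge w_i/20\ \text{ if }N\le n_i.\tag{5.5}$$

Now choose
$$\kappa_i=1,\qquad n_i=2^i,\qquad\ell_i=\max\{1,\lceil i(\alpha/\beta-1)\rceil\},\qquad w_i=(2^\alpha-1)2^{-\alpha i}.$$
Since $\beta\ge\alpha/2$, we have $\ell_i\le i$, so the parameters are admissible. Also $B_i=O(i^42^i)$ and $2^{i\alpha/\beta}\le n_iT_i\le2\cdot2^{i\alpha/\beta}$.

The lower bounds follow from (5.5) with the least allowable $i$. For the upper bounds, split the first sum in (5.3) at $2^i=N$ and the sum in (5.4) at $2^{i\alpha/\beta}=N$. The tails are $O(N^{-\alpha})$ and $O(N^{-\beta})$. Because $\alpha,\beta\le\frac12$, each of the $O(\log N)$ remaining terms is $O(N^{-\alpha}\log^{5/2}N)$ in the first sum and $O(N^{-\beta}\log^2N)$ in the second. The sum bounding $\mathrm{Game}_N$ converges. ∎

**THEOREM 5.3.** *There is a problem as in Section 2.1, not satisfying (A), such that for some $c,C>0$ and all $N\ge2$,*
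$$\mathrm{Fix}_N\le C\Big(\frac{\log N}N\Big)^{1/2},\qquad\mathrm{Game}_N\le CN^{-1/2},\qquad\mathrm{Seq}_N\ge c(\log N)^{-4}.$$

PROOF. In the product above take $n_i=1$, $T_i=\kappa_i=2^i$ and $w_i=\frac12i^{-4}$. Then $B_i=O(i^4)$. The first two bounds follow from (5.3), since $\sum_i i^{-3/2}<\infty$. The third follows from (5.5) with $i=\lceil\log_2N\rceil$. ∎

## 6. Comments.

(i) Theorem 4.1 also accounts for the agreement of exponents noticed in [23]. With $m$ states, (2.1) shows that $N\ge n(m-1)\log(n+1)$ suffices for every loss. More generally, no power of $N$ is lost whenever $\Gamma_n=n^{o(1)}$. The finite problems of Section 5 have a number of states exponential in $T$.

(ii) The fixed sample size procedure in Theorem 5.1 uses the nonnegativity of $p_N$ when it integrates the inequality $g_u\le g_y+a_y$. This is what allows it to discard exponentially many decisions. Theorem 4.2 shows that the use is essential. In the problems of Theorem 5.2 with $\beta<\alpha$, signed priors must be polynomially harder than ordinary ones.

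(iii) Corollary 4.1 holds for $\frac12<\alpha\le1$, but we have not determined the best sequential exponent in that range. No optimality is claimed for the logarithmic factors.

(iv) The procedures of Section 4 come from the minimax theorem. Unlike those of [23], they are not explicit and may be randomized. The lower bounds apply to all randomized procedures, including those that know $N$ in advance.
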